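# On the Length of Grammars Inferred with Dispersed and Choice Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Dikovsky and Foret proved that dispersed and choice $K$-star revealing Categorial Dependency Grammars are incrementally learnable from dependency structures. They remarked that their algorithms can be made to converge to a shortest grammar in quadratic time. We determine how short the limit grammar can be.

For targets written with $N$ symbols, their algorithms reach length at most $2^{O(KN\log N)}$ with dispersed iteration and $2^{O(KN^2)}$ with choice iteration. We prove matching worst-case lower bounds for every learner whose lexicon grows monotonically, whatever its computing power. The same bounds hold for every learner, monotonic or not, whose total time to convergence on finite languages is primitive recursive. Both lower bounds use discontinuous dependencies, and without these there is no loss in length. Finally, the decidability of reachability in pushdown vector addition systems yields a computable learner that does converge to a shortest grammar.

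**Keywords:** Grammatical inference, Dependency grammar, Iterated types, Monotonic learning, Succinctness, Vector addition systems.

## 1 Introduction

A learner identifies a grammar in the limit [10] if, while reading any enumeration of what the grammar generates, it eventually settles on an equivalent grammar. The definition puts no bound on the size of the result. Size matters, however, when a grammar is extracted from a treebank: a short grammar states generalizations where a long one may only list cases.

Many classes of categorial grammars are learnable once the number of types per word is bounded [13]. For Categorial Dependency Grammars (CDG) [9], Béchet, Dikovsky and Foret [1] introduced a different restriction. A grammar is *$K$-star revealing* if, roughly, a dependency that may be repeated $K$ times may be repeated freely. In [2] they defined this condition for *dispersed* iteration and for *choice* iteration, and gave an incremental learning algorithm **TGE** for each. Later work supplied a syntactic criterion and further forms of iteration [3, 4, 5]. We know of no lower bound on the length of the inferred grammar in this line of work.

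Remarks 1 and 4 of [2] announce an improvement without proof: each algorithm can be turned into a quadratic-time one whose limit is a shortest $K$-star revealing grammar for the target. We show that no such improvement can be incremental, and that none can converge within primitive recursive total time. Under either requirement, **TGE** is already optimal up to a constant factor in the exponent. The table gives the worst-case length of the limit grammar, for targets of length at most $N$ and all large $N$.

| Learner | Dispersed | Choice | |
|---|---|---|---|
| **TGE** | $2^{O(KN\log N)}$ | $2^{O(KN^2)}$ | Theorem 1 |
| any with a monotonic lexicon | $2^{\Omega(KN\log N)}$ | $2^{\Omega(KN^2)}$ | Theorem 2 |
| any with primitive recursive total time | $2^{\Omega(KN\log N)}$ | $2^{\Omega(KN^2)}$ | Theorem 3 |
| some computable learner | at most $N$ | at most $N$ | Theorem 4 |

The lower bounds are unconditional, and they allow the learner to mix both kinds of iteration in its hypotheses. They come from the interaction of iteration with valencies, the device by which CDG express discontinuous dependencies. A short type may be too general and still do no harm, because no sentence can balance the valencies that its extra uses would need. A monotonic learner cannot adopt such a type, since later examples may make it harmful. Any other learner must decide whether it is harmless, and this is a reachability problem.

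The cost of monotonicity has been studied in general inductive inference in terms of mind changes and memory [15, 16], and convergence to nearly minimal grammars is studied in [6]. For finite automata, small consistent hypotheses are NP-hard to approximate [20]. Our proofs borrow three ideas. The first is Gold's device of letting a learner converge and then enlarging the target [10]. The second is the reading of valencies as counters [14]. The third is the link between hard decision problems and succinctness, as used by Hartmanis [12].

Section 2 fixes the grammars. Section 3 defines the measures and proves the upper bound. Section 4 treats monotonic learners, and Section 5 treats learning time. The longer proofs are in the Appendix.

## 2 Categorial Dependency Grammars with Iteration

### 2.1 Types and Dependency Structures

We call dependency names and anchors simply *names*; the algorithms of [2] treat them alike. A *potential* is a string of polarized valencies. For a valency name $v$, the pairs $(\nearrow v,\searrow v)$ and $(\swarrow v,\nwarrow v)$ act as opening and closing brackets. A string of valencies is *balanced* if its projection on each such pair is well bracketed.

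**Definition 1.** A *product* is an expression $E_1\cdots E_k$. Each factor is either a name, called *plain*, or a choice iteration $F^*$ over a nonempty finite set of names. A product denotes a regular language in the usual way.

A *type* has a head name, a potential, a left side and a right side. Each side is a product, read in sentence order. It may also carry a dispersed iteration, which is a set of names that can be inserted anywhere on that side. A *dispersed type* has no choice iteration, and a *choice type* has no dispersed iteration.

A *grammar* $G$ is a finite set of assignments of types to words. Its *length* $|G|$ is the number of occurrences of names and valencies in all these assignments.

Every side denotes the language of some product. Indeed, a dispersed set $F$ can be eliminated by adding $F$ to every choice iteration and putting $F^*$ between the factors and at both ends.

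A *dependency structure* (DS) consists of a sentence, a projective tree on it, and a potential for each word. Each node is labelled by the name of its incoming arc, and the root by $S$. The concatenation of the potentials must be balanced. Its matching brackets are the discontinuous dependencies. As in Definition 6 of [2], the potentials are read off the DS. Thus dependencies count with multiplicity, no word depends on itself, and potentials are written in a standard order with closing brackets first.

The *vicinity* of a node is the iteration-free type made of its label, its potential, and the labels of its left and right children. A type *covers* a vicinity if they have the same head and potential, and each side of the vicinity lies in the language of the corresponding side of the type.

In the type calculus, the elimination of arguments and the pairing of valencies are independent [9]. So the DS-language $\Delta(G)$ has the following description, which is all we use.

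> **Locality.** A DS belongs to $\Delta(G)$ if and only if the vicinity of each node is covered by a type that $G$ assigns to the word at that node.

Two grammars are *strongly equivalent* if they have the same DS-language.

### 2.2 $K$-Star Revealing Grammars

Fix $K\ge2$ and a kind $\kappa\in\{disp,ch\}$.

**Definition 2.** A name is *frequent* on a side of a type if it belongs to an iteration there or has at least $K$ plain occurrences there. The *normal form* $\widehat t$ of a type $t$ of kind $\kappa$ is obtained by treating each side as follows.

1. For $\kappa=disp$, delete the plain occurrences of the frequent names and put these names in the dispersed iteration.
2. For $\kappa=ch$, replace each plain occurrence of a frequent name $d$ by $\{d\}^*$. Then merge adjacent iterations by taking unions.

A type is *normal* if $\widehat t=t$. We write $\widehat G$ for $G$ with all its types normalized. The class $\mathcal G_\kappa$ of *$K$-star revealing* grammars consists of the grammars $G$ of kind $\kappa$ with $\Delta(\widehat G)=\Delta(G)$.

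For instance, with $K=2$, the side $acbba$ becomes $c$ with dispersed set $\{a,b\}$ in the first case, and $\{a\}^*c\,\{a,b\}^*$ in the second. Note that $|\widehat G|\le|G|$, and that every normal grammar belongs to $\mathcal G_\kappa$.

This restates Definitions 7, 8, 10 and 11 of [2]. The generalization defined there adds $\widehat t$, together with types that cover no more than $\widehat t$ does.

One point of reading should be noted. Definition 7 of [2] does not explicitly count a dispersed name as frequent. The learning theorem needs this, since **TGE** overgeneralizes $[\{a^*\}\backslash a\backslash S]$. Our lower bounds use only normal targets in which no anchor is repeated or iterated, so they hold under either reading.

**Lemma 1.** *If a normal type $t$ covers a vicinity $u$, then $t$ covers every vicinity covered by $\widehat u$.*

*Proof.* A name frequent on a side of $u$ is iterated, and never plain, on that side of $t$. In the dispersed case it may therefore be inserted and deleted freely. In the choice case, a run of consecutive occurrences of such names is read by a single iteration of $t$, because no two iterations are adjacent. The run may therefore be replaced by any word over its names. ∎

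## 3 Learners and Their Limit Grammars

**Learning.** A *training sequence* for $G$ is an infinite enumeration $\sigma$ of $\Delta(G)$, with repetitions allowed. Its prefix of length $i$ is $\sigma[i]$. A *learner* for $\mathcal G_\kappa$ is a function $\mathcal A$ from finite sequences of DS to grammars with the following property: on every training sequence for every $G\in\mathcal G_\kappa$, it stabilizes on a grammar strongly equivalent to $G$, its *limit grammar*.

We do not require $\mathcal A$ to be computable, or its hypotheses to lie in $\mathcal G_\kappa$. A learner is *faithful* if its hypotheses generate only DS of the target, and *expansive* if they generate all the DS seen so far. It is *set-driven* if its output depends only on the set of DS seen.

**Definition 3.** The *limit length* $\mathrm{len}_{\mathcal A}(N)$ is the supremum of the lengths of the limit grammars of $\mathcal A$, over all training sequences for targets $G\in\mathcal G_\kappa$ with $|G|\le N$. We put
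$$f_{disp}(N)=KN\log_2N,\qquad f_{ch}(N)=KN^2 .$$

The algorithm **TGE** of [2] assigns to each word the normal forms of its observed vicinities. It is set-driven and expansive. It is faithful by Lemma 1, applied to $\widehat G$. It stabilizes because only finitely many normal forms can arise, and counting them gives the upper bound.

**Theorem 1.** *There is an absolute constant $C$ such that $\mathrm{len}_{\mathbf{TGE}}(N)\le2^{Cf_\kappa(N)}$ for all $N\ge2$.*

*Proof.* The target has at most $N$ names and at most $N$ triples (word, head, potential). A side of a normal type has at most $(K-1)N$ plain factors, so there are at most $(N+1)^{KN}$ sequences of plain factors.

A dispersed iteration can be added in at most $2^N$ ways. Choice iterations occupy at most $KN$ places, with at most one in each place, so they can be added in at most $2^{KN^2}$ ways. Each resulting type has length $O(KN^2)$. Multiplying these bounds, for both sides, gives the claim. ∎

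## 4 Limit Length of Monotonic Learners

**Definition 4.** We write $H\sqsubseteq H'$ if, for each word, every vicinity covered by one of its types in $H$ is covered by one of its types in $H'$. A learner is *monotonic* if $\mathcal A(\sigma[i])\sqsubseteq\mathcal A(\sigma[j])$ for all training sequences $\sigma$ and all $i\le j$.

Each step of the orders $\preceq_{disp}$ and $\preceq_{ch}$ of [2] adds a type, or replaces a type by one that covers at least as much. So every learner that is incremental in the sense of [2] is monotonic.

Without valencies, monotonicity costs nothing. Let $\mathbf{TGE}^-$ be **TGE** followed by pruning. For each word it keeps only the types whose sets of covered vicinities are maximal under inclusion, with one shortest type for each such set. This is a monotonic learner.

**Proposition 1.** *On every target $G\in\mathcal G_\kappa$ without valencies, $\mathbf{TGE}^-$ converges to a shortest grammar of $\mathcal G_\kappa$ strongly equivalent to $G$.*

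A single valency name is enough to force the order of growth in Theorem 1.

**Theorem 2.** *There is an absolute constant $c>0$ such that every monotonic learner $\mathcal A$ for $\mathcal G_\kappa$ satisfies*
$$\mathrm{len}_{\mathcal A}(N)\ge2^{cf_\kappa(N)}$$
*for all $N$ above a threshold depending only on $K$. The bound is attained on targets with a finite DS-language, one valency name, and potentials of length at most one.*

Both statements are proved in the Appendix. The lower bound rests on a large set of argument sequences, no two of which can safely share a type.

**Definition 5.** Let $n\ge K$ and $m=(K-1)n$. Put $r=0$ if $\kappa=disp$, and $r=n$ if $\kappa=ch$. The alphabet $\Sigma$ is a disjoint union of sets of dependency names $\Sigma_0,\dots,\Sigma_{r+1}$:

- $\Sigma_0$ and $\Sigma_1$ have $n$ letters each, called *separators*;
- $\Sigma_i=\{b_i,\bar b_i\}$ for $2\le i\le r+1$.

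The operation $d\mapsto\bar d$ exchanges $b_i$ with $\bar b_i$ and fixes the separators. Define
$$X_n=\{x\in(\Sigma_0\Sigma_1\cdots\Sigma_{r+1})^m:\text{ each separator occurs exactly }K-1\text{ times in }x\},$$
$$Y_n=\bigcup_{d\in\Sigma}\Sigma^*\,d\,\bar d\,\Sigma^*.$$

Since $n!\ge n^{n/2}$ and $K-1\ge K/2$, we have
$$|X_n|\ \ge\ (n!)^{K-1}\,2^{rm}\ \ge\ 2^{f_\kappa(n)/4}.\tag{1}$$

*Remark 1.* The two factors in (1) explain the two exponents. A dispersed type records the order of its plain arguments and one set of iterated names per side. A choice type may record a different set between any two consecutive plain arguments.

## 5 Limit Length and Learning Time

A bound on the time per example says little, because a learner can postpone its work until its input has grown long enough [19]. In the manner of Daley and Smith [8], we count all the work done before convergence. We need to do so only for finite languages, presented in full at the start.

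**Definition 6.** A *complete treebank* is a finite nonempty list $T$ whose set of elements is $\Delta(G)$ for some $G\in\mathcal G_\kappa$. The *total time* of a computable learner on $T$ is the number of steps it spends on the prefixes of $TTT\cdots$, up to and including the prefix on which it stabilizes. The learner has *primitive recursive total time* if this number is bounded by a primitive recursive function of the size of $T$.

For instance, a set-driven learner stabilizes within one pass through $T$. So does an expansive learner that keeps its hypothesis as long as that hypothesis generates the data. Either kind has primitive recursive total time if each hypothesis is computed in primitive recursive time. The total time of **TGE** is polynomial.

**Theorem 3.** *There is an absolute constant $c>0$ such that every learner $\mathcal A$ for $\mathcal G_\kappa$ with primitive recursive total time satisfies*
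$$\mathrm{len}_{\mathcal A}(N)\ge2^{cf_\kappa(N)}$$
*for all $N$ above a threshold depending on $K$ and $\mathcal A$. The bound is attained on targets with a finite DS-language and potentials of length at most one.*

Here the number of valency names is not bounded. Applying the theorem to **TGE** followed by a compression procedure gives the next statement.

**Corollary 1.** *Let $\Phi$ be a primitive recursive transformation that maps each grammar of $\mathcal G_\kappa$ to a strongly equivalent grammar. For all large $N$, some $G\in\mathcal G_\kappa$ has a strongly equivalent grammar of length at most $N$ in $\mathcal G_\kappa$, while $|\Phi(G)|\ge2^{cf_\kappa(N)}$.*

The obstacle is the following problem.

> **Balance.** Given a context-free grammar $Q$ whose terminals are opening brackets $v^+$ and closing brackets $v^-$, does $Q$ generate a word whose projection on each pair $v^+,v^-$ is well bracketed?

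We call $Q$ *positive* if it does, and *negative* otherwise. This is reachability from zero to zero in grammar-controlled vector addition systems [18]. It is equivalent to reachability in pushdown vector addition systems; the translations are written out in [21]. We use two known results.

- **Hardness** [7, 17]. Reachability in vector addition systems with states, which is the right-linear case of Balance, is Ackermann-hard. That is, it admits a primitive recursive many-one reduction from every problem decidable in time $\mathrm{Ack}(p(\text{input size}))$ with $p$ primitive recursive. Here $\mathrm{Ack}$ is the unary Ackermann function.
- **Decidability** [11]. Reachability in pushdown vector addition systems with states is decidable. Hence so is Balance.

Theorem 3 uses only the first result. The second shows that the hypotheses of Theorems 2 and 3 cannot simply be dropped.

**Theorem 4.** *There is a set-driven, faithful and expansive learner for $\mathcal G_\kappa$ that always converges to a shortest grammar of $\mathcal G_\kappa$ strongly equivalent to the target. It runs in elementary time with an oracle for Balance, and so by [11] it is computable.*

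Theorems 3 and 4 are proved in the Appendix.

*Remark 2.* Conversely, let a learner converge to shortest grammars within a known total time bound. The proof of Theorem 3 decides Balance by running it on one treebank of exponential size. So learning shortest grammars and pushdown reachability have the same difficulty, up to elementary overhead.

*Remark 3.* The DS-languages of the successive hypotheses in Theorem 4 form an increasing chain. Theorem 2 therefore depends on monotonicity of the lexicon, as required in [2]. Monotonicity of the generated language would not suffice.

## 6 Conclusion

Among monotonic learners, and among learners with primitive recursive total time, the best worst-case limit length is $2^{\Theta(KN\log N)}$ for dispersed iteration and $2^{\Theta(KN^2)}$ for choice iteration. The algorithms of [2] attain both bounds.

Shortest grammars can be learned monotonically when there are no valencies. For the full classes, the improvement announced in Remarks 1 and 4 of [2] is possible only for a non-monotonic learner whose convergence has no primitive recursive time bound.

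One valency name suffices against monotonic learners, whereas Theorem 3 uses a growing number of them. We leave open the exact time needed to learn shortest grammars over a fixed set of valency names.

## APPENDIX

### Proof of Proposition 1

Let $G'$ be a shortest grammar of $\mathcal G_\kappa$ strongly equivalent to $G$. Since normalization does not increase length, we may take $G'$ normal. Deleting a type, or deleting a name from an iteration, preserves normality. So by minimality, every type of $G'$ covers a vicinity of its word that occurs in $\Delta(G)$, and every name of $G'$ labels a node in $\Delta(G)$. In particular, $G'$ has no valencies.

Let $t$ be a type of a word $w$ in $G'$. Every vicinity covered by $t$ occurs for $w$ in $\Delta(G)$. To see this, take an occurrence of $w$ whose vicinity $t$ covers, and replace its dependents by subtrees with the required labels, taken from DS of $\Delta(G)$. There is nothing to balance, so Locality applies.

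In particular, the vicinity $u$ obtained from $t$ by writing each name of each iteration $K$ times occurs, and $\widehat u=t$. Hence the limit of **TGE** contains $G'$. By Lemma 1, each type in that limit covers no more than some type of the same word in $G'$. Pruning therefore leaves a normal grammar of length at most $|G'|$. ∎

### Notation for the Lower Bounds

All types are assigned to a single word, so a grammar is just a set of types.

A *rule* $h\to d_1\cdots d_k$ denotes the type with head $h$, right side $d_1\cdots d_k$, empty left side and empty potential. No rule will repeat a name on its right side, so rules are normal for every $K\ge2$.

For each valency name $v$ there are two *leaf names*: a dependency name $v^+$ and the anchor $v^-=\#(\searrow v)$. Their only types are $[v^+]^{\nearrow v}$ and $[v^-]^{\searrow v}$, which we include tacitly.

Finally, $R(\beta)$ is the type with head $S$, left side a special name $\mu$, right side $\beta$, and empty potential. In $R(\Sigma^*)$ the iteration is of kind $\kappa$.

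A DS of such a grammar is a derivation tree in which the leaves $v^\pm$, read from left to right, are balanced. After the anchor arcs are removed, its projective and discontinuous dependencies form a tree.

The separators of a word over $\Sigma$ cut it into possibly empty *gaps*, numbered from left to right. Each nonempty gap of a word of $X_n$ belongs to $\Sigma_2\cdots\Sigma_{r+1}$.

**Lemma 2.** *Let a type $t$, possibly with both kinds of iteration, cover $R(x)$ and $R(x')$ for distinct $x,x'\in X_n$. Then:*

*(a) $t$ covers some $R(y)$ where $y$ is $x$ with one letter inserted, and this letter is either a separator or absent from the gap of $x$ that receives it;*

*(b) $t$ covers some $R(y)$ with $y\in Y_n$.*

*Proof.* Write the right side of $t$ as a product, and fix a reading of $x$ and of $x'$ by this product. If a separator $a$ belongs to an iteration, insert $a$ or $aa$ into $x$ at that iteration. This gives (a) and (b).

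Otherwise all separators are read by plain factors. Then $x$ and $x'$ have the same sequence of separators, and corresponding gaps are read by the same subproduct. Choose corresponding gaps $g\ne g'$, read by $E_1\cdots E_s$. For some $i\ge2$ and $d\in\Sigma_i$, the gap $g$ contains $d$ but not $\bar d$, while $g'$ contains $\bar d$ but not $d$.

Every plain factor of the subproduct occurs in both gaps. So $d$ is read in $g$ by an iteration $E_k$, and $\bar d$ is read in $g'$ by an iteration $E_l$. Inserting $\bar d$ into $x$ at $E_l$ gives (a).

For (b), we may assume by symmetry that $k\le l$. A plain factor strictly between $E_k$ and $E_l$ would follow $d$ in $g$ and precede $\bar d$ in $g'$. It would lie in some $\Sigma_j$ with both $j>i$ and $j<i$, which is impossible. Now read $d$ at $E_k$, then $\bar d$ at $E_l$, and nothing else at any iteration of the whole product. The resulting word is over $\Sigma$ and has the factor $d\bar d$. ∎

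### Proof of Theorem 2

Give each separator weight $rm+1$, and every other letter of $\Sigma$ weight $1$. All words of $X_n$ then have weight
$$\omega=2m(rm+1)+rm .$$

Fix one valency name $v$. For $j\ge1$ and either sign, $O(\log j)$ rules of bounded length provide a name $\langle j\rangle^\pm$ that derives exactly $j$ leaves $v^\pm$. Take $\langle1\rangle^\pm=v^\pm$ and, omitting the sign,
$$\langle2i\rangle\to\langle i\rangle\langle i\rangle',\qquad\langle i\rangle'\to\langle i\rangle,\qquad\langle2i+1\rangle\to\langle2i\rangle\langle1\rangle .$$

Let $G_0$ consist of the rule $\mu\to\langle\omega\rangle^+$, the rules $d\to\langle\mathrm{weight}(d)\rangle^-$ for $d\in\Sigma$, and the auxiliary rules that these need. Define
$$G_1=G_0\cup\{R(\Sigma^*)\},$$
$$G_2=G_0\cup\{\widehat{R(u)}:u\in\Sigma^*,\ \mathrm{weight}(u)=\omega\}\cup\{d\to\varepsilon:d\in\Sigma\cup\{\mu\}\}.$$

Both grammars are normal. The grammar $G_1$ has exactly one DS for each word $u$ of weight $\omega$, with root vicinity $R(u)$, and no other DS. So $\Delta(G_1)$ is finite and contained in $\Delta(G_2)$. Since $n\ge K$, we have $|G_1|\le C_0n$ for an absolute constant $C_0$.

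**Lemma 3.** *If $y$ is obtained from $x\in X_n$ as in Lemma 2(a), then no type of $G_2$ covers $R(y)$.*

*Proof.* Suppose that $\widehat{R(u)}$ covers $R(y)$, where $u$ has weight $\omega$. A name with fewer than $K$ occurrences in $u$ stays plain, so it has equally many occurrences in $y$. Every separator occurs at least $K-1$ times in $y$, and therefore also in $u$.

Since $(2m+1)(rm+1)>\omega$, the word $u$ has at most $2m$ occurrences of separators. So each separator occurs exactly $K-1$ times in $u$ and stays plain. It follows that $u$ and $y$ have the same sequence of separators, and that the inserted letter is not a separator. For $\kappa=disp$ there are no other letters, and we have a contradiction.

For $\kappa=ch$, normalization does not move names across plain factors. Hence every letter in a gap of $y$ occurs in the corresponding gap of $u$. The gaps of $y$ contain $rm+1$ letters in total, with no repetition inside a gap. So $u$ has weight at least $\omega+1$, again a contradiction. ∎

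**Lemma 4.** *On every training sequence for $G_1$, the limit grammar $H$ of a monotonic learner has at least $|X_n|$ types.*

*Proof.* Take a prefix on which the learner outputs $H$, and continue it with an enumeration of $\Delta(G_2)$. This is a training sequence for $G_2$. Its limit $H'$ satisfies $H\sqsubseteq H'$ and $\Delta(H')=\Delta(G_2)$.

For $y\in\Sigma^*$, let $F_y$ be the DS with root vicinity $R(y)$ in which every child of the root has no dependents and an empty potential. For $x\in X_n$ we have $F_x\in\Delta(G_2)$. Every letter occurs in some such $x$. So $H'$ covers the vicinity $d\to\varepsilon$ for all $d\in\Sigma\cup\{\mu\}$.

The grammar $H$ covers $R(x)$ for every $x\in X_n$. Suppose that one of its types covers two of these vicinities. Then it covers some $R(y)$ as in Lemma 2(a), and so does a type of $H'$. By Locality, $F_y\in\Delta(H')=\Delta(G_2)$. This contradicts Lemma 3. ∎

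For large $N$, put $n=\lfloor N/C_0\rfloor$. Lemma 4 and (1) give $\mathrm{len}_{\mathcal A}(N)\ge2^{f_\kappa(n)/4}\ge2^{cf_\kappa(N)}$ for an absolute constant $c>0$. This proves Theorem 2. ∎

### Proof of Theorem 3

We take instances $Q$ of Balance in the following form, reached by adding nonterminals. The axiom $I$ occurs in no right side. Every right side has at most two symbols and no repeated symbol. Let $|Q|$ be the total length of the rules, and let $n\ge\max(K,|Q|)$. The terminals of $Q$ serve as leaf names. All names and valency names introduced below are new.

We build a complete treebank that has a short grammar if $Q$ is negative, and only long grammars if $Q$ is positive. There are three groups of rules.

**Checking rules.** These recognize $X_n$. They use valency names $p_0,\dots,p_{r+1}$, with indices modulo $r+2$, and a valency name $v_a$ for each separator $a$. List the separators as $a_1,\dots,a_{2n}$. Let $\gamma_d$ be $v_d^-$ if $d$ is a separator, and empty otherwise. The rules are
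$$\mu\to s_1\cdots s_{K-1}\,p_0^+,\qquad s_j\to s\quad(1\le j<K),\qquad s\to v_{a_1}^+\cdots v_{a_{2n}}^+,$$
$$d\to p_i^-\,\gamma_d\,p_{i+1}^+\quad(d\in\Sigma_i),\qquad d\to p_{r+1}^-\,\gamma_d\quad(d\in\Sigma_{r+1}).$$

**Trap rules.** These recognize $Y_n$, provided that $Q$ is positive. The language $Y_n$ is accepted by an automaton with initial state $q_0$, accepting state $q_1$, and the following transitions for each $d\in\Sigma$:
$$q_0\xrightarrow{d}q_0,\qquad q_0\xrightarrow{d}q_d,\qquad q_d\xrightarrow{\bar d}q_1,\qquad q_1\xrightarrow{d}q_1 .$$
We use its states as valency names, together with one more valency name $z$. The rules are:

- $\mu\to I\,e\,q_0^+$;
- $J\to z^+\beta$ for each rule $J\to\beta$ of $Q$;
- $e\to z^-e$ and $e\to\varepsilon$;
- $d\to q^-\,(q')^+$ for each transition $q\xrightarrow{d}q'$, and also $d\to q^-$ if $q'=q_1$.

**Display rules.** These make every trap rule appear in the data. For each trap rule $t=(h\to d_1\cdots d_k)$, add the following.

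- For each $d_i$ that is not a leaf name, add a valency name $\pi_{t,i}$ and the *stub* $d_i\to\pi_{t,i}^-$.
- Add the rule $S\to U_t\,h\,V_t$. Here $U_t$ lists all the $\pi_{t,i}^+$, and also $v^+$ for each $v^-$ among the $d_i$. The word $V_t$ lists $v^-$ for each $v^+$ among the $d_i$.

Let $B$ be the grammar made of the three groups. No right side repeats a name, so $B$ is normal. There are $O(n)$ trap rules, each of bounded length, and hence $|B|=O(n)$ with an absolute constant.

**Lemma 5.** *Every trap rule, and the type of every leaf name on its right side, occurs as a vicinity in $\Delta(B)$. The number of nodes of a DS in $\Delta(B)$ is bounded by an absolute constant.*

*Proof.* Start with $S\to U_thV_t$, expand $h$ by $t$, and expand the non-leaf children of $h$ by the stubs of $t$. The leaves are balanced by the choice of $U_t$ and $V_t$. This proves the first claim.

Every DS of $B$ starts with some rule $S\to U_thV_t$, of bounded length. There are four cases.

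1. If $h\in\Sigma$, every rule for $h$ has at most three children, all with leaf names.
2. If $h$ is a nonterminal of $Q$, its subtree uses only rules $J\to z^+\beta$, stubs and leaf types. The whole DS has just one $z^-$, in $V_t$. So only one rule $J\to z^+\beta$ is used.
3. If $h=e$, the whole DS has at most one $z^+$, in $U_t$. So $e\to z^-e$ is used at most once.
4. If $h=\mu$, the leaf $\pi_{t,1}^+$ forces a use of the stub $I\to\pi_{t,1}^-$. So $\mu$ is expanded by the trap rule, and the only node labelled $I$ is expanded by this stub. There is then no $z^+$, and $e\to z^-e$ is not used.

In each case the size is bounded. ∎

Call a DS *main for* $y\in\Sigma^*$ if its root vicinity is $R(y)$ and all its other vicinities are types of $B$.

**Lemma 6.**

*(a) A main DS for $y$ that expands $\mu$ by the checking rule exists if and only if $y\in X_n$. It is then unique, and we call it $D_y$.*

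*(b) A main DS for $y$ that expands $\mu$ by the trap rule exists if and only if $y\in Y_n$ and $Q$ is positive. Below the root, it uses only trap rules and the types of their leaf names.*

*Proof.* The name $S$ is never an argument. So a main DS contains no $\pi_{t,i}^+$, and hence no stub.

Call the $p_i$ and the states of the automaton *state valencies*. The subtree of $\mu$ opens exactly one state valency. Each letter of $y$ closes one and then opens at most one. These valencies are therefore balanced exactly when $y$ is nonempty, each letter closes the one opened by the preceding child of the root, and the last letter opens none.

In case (a), this condition forces checking rules throughout and determines them uniquely. It can be met exactly when $y\in(\Sigma_0\cdots\Sigma_{r+1})^+$. The valencies $v_a$ are then balanced exactly when each separator occurs $K-1$ times. Together these conditions say that $y\in X_n$.

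In case (b), the condition forces trap rules that spell an accepting run on $y$. The valencies of $Q$ occur only under $I$, and they can be balanced exactly when $Q$ is positive. The subtree of $e$ comes after that of $I$ and can close any number of occurrences of $z^+$. ∎

Let $T(Q,n)$ be a list of the finite set $\Delta(B)\cup\{D_x:x\in X_n\}$. By Lemmas 5 and 6, it can be computed in time exponential in a polynomial of $n$, without knowing whether $Q$ is positive.

**Lemma 7.** *There is an absolute integer constant $C_1$ such that the following hold.*

*(a) $T(Q,n)$ is a complete treebank.*

*(b) If $Q$ is negative, $T(Q,n)$ is the DS-language of a normal grammar of length at most $C_1n$.*

*(c) If $Q$ is positive, every grammar with DS-language $T(Q,n)$ has at least $|X_n|$ types.*

*Proof.* (a) Consider the normal grammar $B\cup\{\widehat{R(x)}:x\in X_n\}$. Suppose that $\widehat{R(x)}$ covers $R(y)$. If $\kappa=disp$, no name is frequent in $x$, so $y=x$. If $\kappa=ch$, then $y$ has the same sequence of separators as $x$, and each gap of $y$ uses only letters from the corresponding gap of $x$.

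In both cases, the separators of $y$ alternate between $\Sigma_0$ and $\Sigma_1$, and no gap contains both $b_i$ and $\bar b_i$. Thus $y\notin Y_n$. By Lemma 6, the grammar generates exactly $T(Q,n)$.

(b) Take $B\cup\{R(\Sigma^*)\}$ and apply Lemma 6.

(c) Let $H$ be such a grammar. It covers $R(x)$ for every $x\in X_n$. By Lemma 5, it also covers all trap rules and the types of their leaf names.

Suppose that one type of $H$ covers two vicinities $R(x)$ with $x\in X_n$. By Lemma 2(b), it covers some $R(y)$ with $y\in Y_n$. By Lemma 6(b) and Locality, $H$ generates a main DS that expands $\mu$ by the trap rule. This DS is not one of the $D_x$. Nor is it in $\Delta(B)$, since its root has a left dependent. This is a contradiction. ∎

Now let $\mathcal A$ have total time bounded by a primitive recursive function $\tau$. For $n\ge\max(K,|Q|)$, define the procedure $\mathrm{Test}(Q,n)$ as follows.

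1. Compute $T=T(Q,n)$.
2. Run $\mathcal A$ on the successive prefixes of $TTT\cdots$, for $\tau(\text{size of }T)$ steps in all.
3. *Succeed* if the last completed hypothesis has fewer than $|X_n|$ types.

The procedure runs in primitive recursive time. By Lemma 7(a), the hypothesis in step 3 is the limit grammar, and its DS-language is $T$. Parts (c) and (b) of the lemma give:

- **(i)** If $\mathrm{Test}(Q,n)$ succeeds, then $Q$ is negative.
- **(ii)** If $Q$ is negative and $\mathrm{Test}(Q,n)$ fails, then $\mathrm{len}_{\mathcal A}(C_1n)\ge|X_n|$.

In particular, if $\mathrm{len}_{\mathcal A}(N)\le N$ for all $N$, then a single test with $|X_n|>C_1n$ decides $Q$. This deduction holds for any computable $\tau$, which justifies Remark 2. To obtain the lower bound at every large length, we diagonalize.

**Lemma 8.** *For all large $n$, there is a negative $Q$ with $|Q|\le n$ for which $\mathrm{Test}(Q,n)$ fails.*

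*Proof.* Let $Z$ be the set of pairs $(i,k)$ such that the $i$-th Turing machine accepts $(i,k)$ within $\mathrm{Ack}(k)$ steps. By the hardness result of Section 5, there is a primitive recursive map $\rho$ such that $\rho(i,k)$ is a positive instance exactly when $(i,k)\in Z$. Put
$$\ell(k)=K+k+\max_{i,j\le k}|\rho(i,j)| .$$
This function is primitive recursive and strictly increasing.

Consider the following machine. On input $(i,k)$, it computes $Q=\rho(i,k)$. It accepts if $\mathrm{Test}(Q,n)$ succeeds for some $n$ with $\max(K,|Q|)\le n\le\ell(k+1)$, and rejects otherwise. Let $i_0$ be its index. Its running time is primitive recursive, so for all large $k\ge i_0$ it halts on $(i_0,k)$ within $\mathrm{Ack}(k)$ steps.

Fix such a $k$, and let $Q=\rho(i_0,k)$. If the machine accepted $(i_0,k)$, then $Q$ would be positive by the definition of $Z$, and negative by (i). So the machine rejects. Hence $Q$ is negative and all its tests fail.

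Since $\max(K,|Q|)\le\ell(k)$, this $Q$ serves every $n$ in $[\ell(k),\ell(k+1)]$. These intervals cover all large integers. ∎

By Lemma 8, (ii) and (1), we have $\mathrm{len}_{\mathcal A}(C_1n)\ge2^{f_\kappa(n)/4}$ for all large $n$. The witnesses are the grammars $B\cup\{R(\Sigma^*)\}$ with $Q$ negative. Their DS-languages are finite, and their potentials have length at most one. Taking $n=\lfloor N/C_1\rfloor$ proves Theorem 3. ∎

### Proof of Theorem 4

**Lemma 9.** *From two grammars $G$ and $G'$, one can compute in exponential time an instance of Balance that is positive exactly when $\Delta(G)\not\subseteq\Delta(G')$.*

*Proof.* Take the polarized valencies as terminals, with one bracket pair for each valency name and direction. For every name $h$, take two nonterminals $h$ and $h^\bullet$. The axiom is $S^\bullet$. For each vicinity with sides $x,y$, head $h$ and potential $P$ that is covered by a type of $G$, allow these rules:

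- $h\to xPy$;
- $h^\bullet\to x'Py'$, where $x',y'$ are $x,y$ with exactly one occurrence of a name marked by $\bullet$;
- $h^\bullet\to xPy$, provided that some word has a type covering this vicinity in $G$ and no such type in $G'$.

For each nonterminal, the set of right sides is regular. An automaton for it can be built in exponential time, using determinization for the third kind of rule. Replacing these automata by right-linear rules gives a context-free grammar.

Its derivations describe the projective trees all of whose vicinities $G$ allows, with one distinguished node whose vicinity $G'$ does not allow. The derived word is the concatenation of the potentials in sentence order. The claim follows by Locality. ∎

On input $\sigma[i]$, the learner computes $H=\mathbf{TGE}(\sigma[i])$. It lists the normal grammars of length at most $|H|$ over the words, names and valencies of $H$, by increasing length and with ties broken in a fixed order. It outputs the first one strongly equivalent to $H$. Such a grammar exists, because $H$ itself is in the list. By Lemma 9, the search takes elementary time with an oracle for Balance.

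The output is a shortest grammar of $\mathcal G_\kappa$ strongly equivalent to $H$. Indeed, a shortest one may be taken normal. It then uses no word, name or valency absent from $\Delta(H)$, since otherwise a type or a member of an iteration could be deleted. So it is in the list.

Finally, the output depends only on $H$ and has the same DS-language as $H$. The learner is therefore set-driven, faithful and expansive, its DS-languages increase, and it stabilizes on a correct grammar whenever **TGE** does. ∎
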